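\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{expm}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{\LARGE \bf Approximate Opinion Clustering under the Friedkin-Johnsen Model: A Weight-Independent Bottleneck Test for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Friedkin-Johnsen (FJ) model, a group that hears from the stubborn agents only through a single agent ends with one common opinion, whatever the weights. We determine when topology forces a group to agree \emph{approximately}, for connected undirected networks whose weights, not necessarily symmetric, are all at least $\delta$. The \emph{persuasion radius} $r(v)$ of an agent $v$ is the radius of the smallest ball around $v$ that separates the group from the stubborn agents. We prove that the largest final disagreement in the group, over all such weights and all initial opinions in $[0,1]$, lies between $\prod_v(1-\delta^{c_0r(v)})$ and $\prod_v(1-\delta^{6r(v)})$. Here $c_0>0$ is an absolute constant, and $\delta$ is below a threshold that depends only on the maximum degree. This gives a necessary and sufficient topological condition for weight-independent approximate clustering in large undirected networks of bounded degree. For digraphs, we prove that it is NP-hard to distinguish guaranteed near-agreement from possible near-total disagreement.
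\end{abstract}

\section{INTRODUCTION}
Online platforms record who listens to whom, but rarely how much one person trusts another. Predictions about opinions are therefore most useful when they depend on the links alone. Averaging models, beginning with that of DeGroot \cite{degroot}, are a natural place to look for such predictions. The FJ model \cite{fj} adds stubborn agents who stay attached to their initial opinions. Its opinions converge whenever every agent can be reached from a stubborn one \cite{fj,parsegov}, and they typically converge to disagreement.

Within this disagreement, some groups still agree and form \emph{opinion clusters}. Graph conditions for this were given for a restricted class of networks in \cite{yao}. Shrinate and Tripathy \cite{st} treated arbitrary digraphs through \emph{Locally Topologically Persuasive} (LTP) agents, which are dominators in the language of flow graphs. They proved that an LTP agent and the agents who are reached only through it have equal final opinions for all weights. For exact equality, the converse is essentially contained in the rubber-band theorems of \cite{llw,cr}, which express the generic rank of steady states through disjoint paths. Exact weight-independent equivalence has also been studied for labelled Markov chains \cite{fatmi}.

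Exact equality is a fragile notion. One extra link can destroy it \cite{st}, and a group would be called a cluster in practice if its opinions were merely close. Approximate agreement has several apparent causes. In fast-mixing networks, most agents have nearly the same expected opinion \cite{acemoglu}. Neighbours far from all stubborn agents can agree because opinions vary slowly. Successive cuts of small diameter damp differences, as is known from the study of harmonic functions and ends of graphs \cite{pw}. These are sufficient conditions, and the first two depend on the weights. We are not aware of an earlier topological condition for approximate clustering that is both necessary and sufficient.

This paper gives such a condition. We assume only that the weights are bounded below by some $\delta>0$, as is usual in consensus theory \cite{bhot}. The contributions are as follows.
\begin{itemize}
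\item We introduce the \textbf{\emph{persuasion radius}} of an agent. For every connected undirected network, we bound the worst-case disagreement of any group from above and below by one product over these radii, evaluated at two powers of $\delta$ (Theorem~\ref{thm:main}). The lower bound needs $\delta$ to be small in terms of the maximum degree. Neither this threshold nor the powers depend on the number of agents. The LTP condition is the case in which a factor vanishes.
\item For undirected networks of bounded degree, we deduce that weight-independent approximate clustering without an LTP agent is equivalent to the divergence of an explicit series (Corollary~\ref{cor:test}). We also obtain an all-or-nothing law for expanders and a consensus criterion for bounded DeGroot equilibria on infinite networks (Corollaries~\ref{cor:exp} and~\ref{cor:inf}).
\item We prove that no polynomial-time formula of this kind exists for arbitrary digraphs unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
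\end{itemize}
The main work is the lower bound, which must produce disagreement from the mere scarcity of bottlenecks. It uses the coarse Menger theorem for two paths \cite{ahjkw,gp}. That theorem and the related decompositions in \cite{block1,block2} concern one fixed scale, whereas we need all scales at once.

Sec.~\ref{sec:pre} fixes notation and Sec.~\ref{sec:fj} states the problem. Sec.~\ref{sec:rel} relates final opinions to paths and cuts. Sec.~\ref{sec:main} contains the main results, Sec.~\ref{sec:conc} concludes, and the longer proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $[k]=\{1,\dots,k\}$. The indicator vector of a set $\cA$ is $\mathbf{1}_{\cA}$, and its complement is $\cA^c$. The length of an interval $J$ is $|J|$. Logarithms are natural.

\subsection{Graph Preliminaries}
A network is a digraph $\cG=(\cV,\cE)$ on $n$ agents. An edge $(j,i)$ means that $i$ listens to its in-neighbour $j$. Self-loops are allowed. Throughout, $\Delta\ge2$ is an integer such that every agent has at least one and at most $\Delta-1$ in-neighbours. A single agent counts as a path.

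The network is \emph{undirected} if $(i,j)\in\cE$ implies $(j,i)\in\cE$. This is a condition on the links and not on their weights. In a connected undirected network, $d(u,v)$ is the number of edges of a shortest path from $u$ to $v$. The ball $\cB(v,k)=\{u:d(u,v)\le k\}$ is connected and has at most $\Delta^k$ agents.

\subsection{The coarse Menger theorem}
We use the following result of Albrechtsen, Huynh, Jacobs, Knappe and Wollan. It was found independently, with another constant, by Georgakopoulos and Papasoglu \cite{gp}.

\begin{lemma}[{\cite[Theorem 2]{ahjkw}}]\label{lm:menger}
Let $X,Y$ be vertex sets in a finite simple undirected graph, and let $k\ge1$ be an integer. Either there are two paths from $X$ to $Y$ at distance at least $k$ from each other, or some ball of radius $129k$ meets every path from $X$ to $Y$.
\end{lemma}

\section{FJ model and approximate clusters}\label{sec:fj}
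The FJ model is
\begin{equation}\label{eq:fj}
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\end{equation}
Here $W$ is row-stochastic, with $w_{ij}>0$ exactly when $(j,i)\in\cE$. The matrix $\beta$ is diagonal with entries in $[0,1]$, and $\cS=\{i:\beta_i>0\}$ is the set of stubborn agents. We assume that every agent has a path from $\cS$. The opinions then converge \cite{fj,parsegov} to the unique solution of
\begin{equation}\label{eq:ss}
x_i^*=\sum_j(1-\beta_i)w_{ij}x_j^*+\beta_ix_i(0),\qquad i\in\cV,
\end{equation}
and each $x_i^*$ is a convex combination of initial opinions.

\begin{definition}
Fix $\cG$ and $\cS$, and let $0<\delta\le1/\Delta$. The parameters $(W,\beta)$ are \textbf{$\delta$-admissible} if $(1-\beta_i)w_{ij}\ge\delta$ for all $(j,i)\in\cE$ and $\beta_s\ge\delta$ for all $s\in\cS$. The \textbf{worst-case disagreement} of a group $\cC\subseteq\cV$ with $|\cC|\ge2$ is
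\[
D_\delta(\cC)=\sup\,\max_{p,q\in\cC}|x_p^*-x_q^*|,
\]
where the supremum is over all $\delta$-admissible parameters and all $\mathbf{x}(0)\in[0,1]^n$.
\end{definition}

Admissible parameters exist, since each agent can make its nonzero coefficients in \eqref{eq:ss} equal. Note that $D_\delta$ can only grow as $\delta$ decreases. A small value of $D_\delta(\cC)$ says that $\cC$ is an approximate cluster on account of the topology.

\begin{expm}\label{ex:ladder}
Let $\cG$ be a ladder with two rows and $\ell\ge2$ columns. Let $\cS$ be its first column and $\cC$ its last. Deleting every rung but the last gives a path $\hat\cG$, whose two middle agents form $\cC$. In neither network does a single agent separate $\cC$ from $\cS$.

In $\hat\cG$, let the stubborn agents start at $1$ and $0$. If all nonzero coefficients in \eqref{eq:ss} are $1/2$, the gap within $\cC$ is $1/(2\ell+1)$, so $\cC$ looks like a cluster. Now let each agent put $2/3$ on its outer neighbour, or on its initial opinion if it is stubborn. Successive differences then halve from the middle outwards, and the gap exceeds $1/3$ for every $\ell$. The ladder behaves differently: Theorem~\ref{thm:main} will give $D_\delta(\cC)\le(1-\delta^6)^{2\ell}$.
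\end{expm}

Our objective is to identify the feature of the topology that distinguishes these two cases.

\section{The Relation of the final opinions with Paths and Cuts}\label{sec:rel}
We need one tool for confining opinions and one for keeping them apart. The first is the usual maximum principle, which holds in digraphs as well.

\begin{lemma}\label{lm:max}
If $X\subseteq\cV$ meets every path from $\cS$ to $i$, then $\min_{j\in X}x_j^*\le x_i^*\le\max_{j\in X}x_j^*$.
\end{lemma}
\begin{proof}
Assume $i\notin X$. Let $U$ be the set of agents with a path to $i$ that avoids $X$. It contains no stubborn agent, and its in-neighbours lie in $U\cup X$. Suppose that the maximum of $\mathbf{x}^*$ on $U$ exceeds that on $X$. By \eqref{eq:ss}, every in-neighbour of a maximiser in $U$ is again a maximiser in $U$. Following a path from $\cS$ backwards, we find a stubborn agent in $U$, a contradiction. The minimum is handled in the same way.
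\end{proof}

For the second tool, let $\cG$ be undirected. Give each edge a \emph{conductance} $c_{uv}=c_{vu}>0$. Choose $\kappa_v>0$ for $v\in\cS$, and put $\kappa_v=0$ otherwise. We call the parameters
\begin{equation}\label{eq:rec}
w_{vu}=\frac{c_{vu}}{\sum_jc_{vj}},\qquad
\beta_v=\frac{\kappa_v}{\kappa_v+\sum_jc_{vj}}
\end{equation}
\emph{reciprocal}. For them, \eqref{eq:ss} is Kirchhoff's law:
\begin{equation}\label{eq:kirch}
\kappa_v\big(x_v^*-x_v(0)\big)+\sum_uc_{vu}(x_v^*-x_u^*)=0.
\end{equation}
Two disjoint paths from $\cS$ act as a transmission line for a difference of opinion. Leakage between them may cancel this difference altogether. The next lemma shows that cancellation is avoided by rescaling the leakage by a bounded factor.

\begin{lemma}\label{lm:line}
Let $\cA$ and $\cA^c$ induce connected subgraphs, and call the edges between them \emph{cut edges}. Let $P\subseteq\cA$ be a path from $s\in\cS$ to $p$, and let $Q\subseteq\cA^c$ be a path from $t\in\cS$ to $q$. Put
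\[
R=\frac1{\kappa_s}+\frac1{\kappa_t}+\sum_{e\in P\cup Q}\frac1{c_e},
\qquad M=\sum_{e\text{ cut}}c_e .
\]
There is $\lambda\in[1,4]$ such that, after all cut conductances are multiplied by $\lambda$, the initial opinions $\mathbf{x}(0)=\mathbf{1}_{\cA}$ give
\[
|x_p^*-x_q^*|\ge\exp\big(-12\sqrt{RM}\big).
\]
\end{lemma}

The proof is in the Appendix.

\section{Topology-based approximate clustering}\label{sec:main}
Unless stated otherwise, $\cG$ is now connected and undirected, and $\cS$ and $\cC$ are fixed.

\begin{definition}
The \textbf{persuasion radius} $r(v)$ of an agent $v$ is the least integer $k\ge0$ such that $\cB(v,k)$ meets every path from $\cS$ to $\cC$. For $0<\theta<1$, put
\[
\Pi(\theta)=\prod_{v\in\cV}\big(1-\theta^{r(v)}\big).
\]
\end{definition}

The radii can be found in polynomial time by graph searches. Since $\cB(u,k)\subseteq\cB(v,k+d(u,v))$, they satisfy
\begin{equation}\label{eq:lip}
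|r(u)-r(v)|\le d(u,v).
\end{equation}

\begin{remark}\label{rem:ltp}
Say that $p$ dominates $q\ne p$ if $p$ lies on every path from $\cS$ to $q$. In our setting, an LTP agent of \cite{st} is an undominated agent $p$ that dominates a nonempty set $\mathcal{N}_p$. Some radius is zero exactly when $\cC\subseteq\{p\}\cup\mathcal{N}_p$ for an LTP agent $p$. Indeed, this inclusion gives $r(p)=0$. Conversely, let $p$ be an agent of radius zero nearest to $\cS$. It dominates $\cC\setminus\{p\}$, and an agent dominating $p$ would be a nearer one of radius zero. We call such a group $\cC$ an \emph{LTP cluster}.
\end{remark}

\begin{expm}
In the ladder of Example~\ref{ex:ladder}, all radii equal $1$, so $\Pi(\theta)=(1-\theta)^{2\ell}$. In the path $\hat\cG$, an agent at distance $j$ from $\cC$ has radius $j+1$. Hence $\Pi(\theta)=\prod_{j=1}^{\ell}(1-\theta^j)^2$, which stays away from zero as $\ell$ grows.
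\end{expm}

Any two paths $P,Q$ from $\cS$ to $\cC$ satisfy $d(v,P)+d(v,Q)\le2r(v)$ for all $v$. The next lemma shows that one pair of paths reverses this inequality, up to a constant, at every agent simultaneously.

\begin{lemma}\label{lm:paths}
If $\cC$ is not an LTP cluster, there are disjoint paths $P,Q$ from $\cS$ to $\cC$ such that
\[
r(v)\le522\,\big(d(v,P)+d(v,Q)\big)\quad\text{for all }v\in\cV.
\]
\end{lemma}
\begin{proof}
All radii lie in $[n]$. We rescale lengths by $1/r$, in the manner of a quasihyperbolic metric. Put $N=520\,n!$, delete the self-loops, and replace each edge $uv$ by a path with $N/\max\{r(u),r(v)\}$ edges. Let $d'$ be the distance in the new graph, divided by $N$. For agents $u,w$ with $d(u,w)=m$, \eqref{eq:lip} gives
\begin{align}
d'(u,w)&\ge\frac{m}{r(u)+m},\label{eq:low}\\
d'(u,w)&\le\frac{m}{r(u)-m}\quad\text{if }m<r(u).\label{eq:up}
\end{align}
For \eqref{eq:low}, consider the first $m$ edges of any path from $u$ to $w$ in $\cG$. For \eqref{eq:up}, use a shortest path.

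Apply Lemma~\ref{lm:menger} to the new graph with $k=N/520$. Suppose that a ball of $d'$-radius $129/520<1/4$ meets every path from $\cS$ to $\cC$. Let $Z$ be the set of original agents in it. If $Z$ is empty, the ball lies inside one subdivided edge. Both ends of that edge then have radius zero, which is excluded.

If $Z$ is not empty, the ball contains an end of every subdivided edge that it meets. Hence $Z$ meets every path from $\cS$ to $\cC$ in $\cG$. Fix $u\in Z$. Every $w\in Z$ has $d'(u,w)<1/2$, and so $d(u,w)<r(u)$ by \eqref{eq:low}. Thus $Z\subseteq\cB(u,r(u)-1)$, contradicting the definition of $r(u)$.

We therefore obtain paths $P,Q$ in $\cG$ with $d'(u,w)\ge1/520$ for all $u\in P$ and $w\in Q$. Then $r(u)\le521\,d(u,w)$. This is immediate if $d(u,w)\ge r(u)$, and follows from \eqref{eq:up} otherwise. Given $v$, choose $u\in P$ and $w\in Q$ nearest to $v$. By \eqref{eq:lip},
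\[
r(v)\le d(v,u)+521\big(d(v,u)+d(v,w)\big),
\]
which proves the claim.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the FJ model \eqref{eq:fj} on a connected undirected network, with any nonempty set $\cS$ of stubborn agents and any group $\cC$. Let $c_0=1/12000$. For $0<\delta\le(144\Delta)^{-11}$,
\begin{equation}\label{eq:main}
\prod_{v\in\cV}\big(1-\delta^{c_0r(v)}\big)\le D_\delta(\cC)\le\prod_{v\in\cV}\big(1-\delta^{6r(v)}\big).
\end{equation}
The upper bound holds for all $\delta\le1/\Delta$. The lower bound holds even if only reciprocal parameters and initial opinions in $\{0,1\}$ are allowed.
\end{thm}

The proof is in the Appendix. In words, a bottleneck of radius $r$ removes a fraction of the disagreement that is exponentially small in $r$, and these losses multiply. Up to the constants in the exponents, nothing else in the topology removes any. An LTP agent has radius zero and removes all of it.

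\begin{remark}
We have not optimised the constants, and those in the lower bound are too poor for numerical use. Their role is to be independent of $\cG$, $\cS$ and $\cC$ once $\Delta$ is fixed. This makes the following criterion exact.
\end{remark}

\begin{cor}\label{cor:test}
Consider a sequence of connected undirected networks with a common bound $\Delta$, each with stubborn agents and a group $\cC_k$ that is not an LTP cluster. Let $r_k$ denote the radii. Then $D_\delta(\cC_k)\to0$ for every $\delta\in(0,1/\Delta]$ if and only if
\begin{equation}\label{eq:test}
\sum_v\theta^{r_k(v)}\to\infty\quad\text{for every }\theta\in(0,1).
\end{equation}
\end{cor}
\begin{proof}
For $0\le t\le1/2$ we have $e^{-2t}\le1-t\le e^{-t}$. All radii are positive. So for $\theta\le1/2$, the product $\Pi(\theta)$ tends to zero exactly when the sum in \eqref{eq:test} tends to infinity. Sufficiency follows by taking $\theta=\delta^6$. For necessity, given $\theta$, apply the lower bound with $\delta$ so small that $\delta^{c_0}\le\min\{\theta,1/2\}$.
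\end{proof}

\begin{expm}
Take a grid with $m\ge2$ rows and $\ell\ge2$ columns, where $\cS$ is the first column and $\cC$ the last. A separating ball must meet every row, and it suffices that it contain a column. Hence $m/4\le r(v)\le m$, and the sum in \eqref{eq:test} lies between $\ell m\theta^m$ and $\ell m\theta^{m/4}$. Thus $D_\delta(\cC)\to0$ for every $\delta$ exactly when $m=o(\log\ell)$. In particular, topology can force approximate agreement while the number of disjoint paths from $\cS$ to $\cC$ tends to infinity.
\end{expm}

Fast mixing gives approximate agreement under equal weights \cite{acemoglu}. Once the weights may vary, good connectivity has the opposite effect.

\begin{cor}\label{cor:exp}
In the setting of Theorem~\ref{thm:main}, let $\delta\le(144\Delta)^{-11}$ and $0<\gamma\le1$. Suppose that every set $U$ of at most $n/2$ agents has at least $\gamma|U|$ neighbours outside $U$. Then every group $\cC$ is either an LTP cluster, with $D_\delta(\cC)=0$, or satisfies
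\[
D_\delta(\cC)\ge1-10\Delta^2\delta^{c_0}/\gamma .
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main} and Remark~\ref{rem:ltp}, we may assume that all radii are positive. Let $u_0,\dots,u_\ell$ be a shortest path from $\cS$ to $\cC$. If $r(v)=k$, then $\cB(v,k)$ contains some $u_t$, and it contains no $u_j$ with $|j-t|>2k$.

If $2k<t<\ell-2k$, the two end pieces of the path lie in different components of the complement of this ball. One of these components has at most $n/2$ agents, and hence at most $\Delta^k/\gamma$. So $\min\{t,\ell-t\}\le2k+\Delta^k/\gamma$ in every case. This leaves at most $5\Delta^k/\gamma$ values of $t$, and at most $5\Delta^{2k}/\gamma$ agents of radius $k$.

Put $\theta=\delta^{c_0}$. The claim is trivial unless $\Delta^2\theta\le1/2$. In that case, $\Pi(\theta)\ge1-\sum_v\theta^{r(v)}\ge1-10\Delta^2\theta/\gamma$.
\end{proof}

Theorem~\ref{thm:main} also applies to the DeGroot model on an infinite network, where distant agents play the part of the stubborn ones.

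\begin{cor}\label{cor:inf}
Let $\cG$ be infinite, connected, undirected and of bounded degree. Fix an agent $o$. Let $r_\infty(v)$ be the least $k$ such that $\cB(v,k)$ meets every infinite path starting at $o$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every row-stochastic $W$ supported on $\cE$ with $\inf_{(j,i)\in\cE}w_{ij}>0$, every bounded solution of $\mathbf{x}=W\mathbf{x}$ is a consensus.
\item[(ii)] $\sum_v\theta^{r_\infty(v)}=\infty$ for every $\theta\in(0,1)$.
\end{enumerate}
\end{cor}

The proof is in the Appendix. Statement (i) is the Liouville property for all uniformly elliptic nearest-neighbour Markov chains. For an individual chain, this property is known to depend on the weights \cite{lyons}.

The LTP condition of \cite{st} is easy to check in any digraph. The approximate problem is different: once one-way links are allowed, even its extreme cases are hard to tell apart.

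\begin{thm}\label{thm:hard}
Fix $0<\delta\le1/3$ and $0<\varepsilon<1/2$. Given a digraph with in-degrees at most two, two stubborn agents and a pair $\cC$, it is NP-hard to distinguish $D_{1/3}(\cC)\ge1-\varepsilon$ from $D_\delta(\cC)\le\varepsilon$.
\end{thm}

The proof is in the Appendix.

\begin{remark}
Suppose that a quantity $\Pi'(\theta)$, computable in polynomial time for each fixed rational $\theta$, satisfied $\Pi'(\delta^a)\le D_\delta\le\Pi'(\delta^b)$ on these digraphs, for constants $a,b>0$ and all small $\delta$. For a small fixed $\theta$ we would get $D_{1/3}\le\Pi'(\theta)\le D_{\theta^{1/a}}$. Theorem~\ref{thm:hard} would then give $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{Conclusions}\label{sec:conc}
We asked when the links of a network force a group to agree approximately under the FJ model, for all weights bounded away from zero. For connected undirected networks of bounded degree, the persuasion radii answer this question. Three points follow. (i) Such agreement arises only from bottlenecks, either one LTP agent or an accumulation of small separating balls. (ii) Agreement that comes from fast mixing depends on the weights. (iii) For arbitrary digraphs, no efficient test of this kind exists unless $\mathrm{P}=\mathrm{NP}$.

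Our lower bound produces two members of the group who disagree. We leave open when a group can be split into two large camps, and whether Theorem~\ref{thm:main} extends to digraphs in which every edge lies on a short cycle.

\section{Appendix}
The proof of Lemma~\ref{lm:line} rests on the following estimate. Its last step is the classical two-constants argument of potential theory \cite{ransford}.

\begin{lemma}\label{lm:analytic}
Let $\sigma_i>0$ and $\alpha_i\in\mathbb{R}$ be finitely many numbers with $\sum_i|\alpha_i|\le K$, and let
\[
f(\lambda)=1-\sum_i\alpha_i\frac{\lambda\sigma_i}{1+\lambda\sigma_i^2}.
\]
Then $\max_{1\le\lambda\le4}|f(\lambda)|\ge e^{-12K}$.
\end{lemma}
\begin{proof}
If $K\le1$, then $f(1)\ge1-K/2\ge e^{-K}$. Assume $K>1$, and let $\mathbb{H}$ be the open right half-plane. The function $\psi_i(z)=(\sigma_iz+1/(\sigma_iz))^{-1}$ is analytic with positive real part on $\mathbb{H}$. For real $z>0$ it lies in $(0,1/2]$. Put
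\[
H_\pm=\frac1K\sum_i\max\{\pm\alpha_i,0\}\,\psi_i .
\]
Then $f(z^2)=1-KzH_+(z)+KzH_-(z)$. Define
\[
F(z)=\frac{f(z^2)}{3(1+Kz)(1+H_+(z))(1+H_-(z))}.
\]
We have $|1+\zeta|\ge\max\{1,|\zeta|\}$ when $\operatorname{Re}\zeta\ge0$. Hence $F$ is analytic on $\mathbb{H}$, with $|F(z)|\le1$ and $|F(z)|\le|f(z^2)|$. For real $z>0$ we have $H_\pm\ge0$ and $H_++H_-\le1/2$, so
\[
F(1/K)\ge\frac{1/2}{6\,(5/4)^2}>e^{-3}.
\]
Let $\mu=\max_{[1,2]}|F|\in(0,1]$, and consider
\[
U(z)=\int_1^2\log\Big|\frac{z+t}{z-t}\Big|\,dt .
\]
This function is continuous on the closure of $\mathbb{H}$ and harmonic on $\mathbb{H}\setminus[1,2]$. It vanishes on the imaginary axis and at infinity. On $[1,2]$ it is at most $\log4+2<4$. For $0<z<1$ the integrand is at least $2z/t\ge z$, so $U(1/K)\ge1/K$.

Therefore $\log|F|+\frac14\log(1/\mu)\,U$ is subharmonic on $\mathbb{H}\setminus[1,2]$, and its upper limit is at most zero at every boundary point, including infinity. By the maximum principle it is nonpositive. Evaluating at $1/K$ gives $\log(1/\mu)\le12K$.
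\end{proof}

\textbf{Proof of Lemma~\ref{lm:line}:}
Define symmetric matrices $L_0,L_1$ by the following sums over unordered edges:
\begin{align*}
y^TL_0y&=\sum_{uv\text{ not cut}}c_{uv}(y_u-y_v)^2+\sum_v\kappa_vy_v^2,\\
y^TL_1y&=\sum_{uv\text{ cut}}c_{uv}(y_u-y_v)^2 .
\end{align*}
Both $\cA$ and $\cA^c$ are connected and contain a stubborn agent, so $L_0$ is positive definite. After the rescaling, \eqref{eq:kirch} reads
\[
(L_0+\lambda L_1)\mathbf{x}^*=L_0\mathbf{1}_{\cA}.
\]
Write $y_p-y_q$ as $y_s-y_t$ plus the signed increments along $P$ and $Q$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
(y_p-y_q)^2\le R\;y^TL_0y\quad\text{for all }y\in\mathbb{R}^n.
\end{equation}

Choose a basis $\phi_1,\dots,\phi_n$ that is orthonormal for $L_0$ and satisfies $L_1\phi_i=\sigma_i^2L_0\phi_i$ with $\sigma_i\ge0$. Write $\mathbf{1}_{\cA}=\sum_i\xi_i\phi_i$ and $\eta_i=\phi_i(p)-\phi_i(q)$. Then
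\[
\sum_i\xi_i\eta_i=1,\quad\sum_i\sigma_i^2\xi_i^2=M,\quad\sum_i\eta_i^2\le R .
\]
The first identity holds because $p\in\cA$ and $q\notin\cA$. The second computes $\mathbf{1}_{\cA}^TL_1\mathbf{1}_{\cA}$. The inequality is \eqref{eq:cs} for $y=\sum_i\eta_i\phi_i$. With $\alpha_i=\sigma_i\xi_i\eta_i$, we obtain
\[
x_p^*-x_q^*=\sum_i\frac{\xi_i\eta_i}{1+\lambda\sigma_i^2}
=1-\sum_{i:\sigma_i>0}\alpha_i\frac{\lambda\sigma_i}{1+\lambda\sigma_i^2}.
\]
Since $\sum_i|\alpha_i|\le\sqrt{RM}$, Lemma~\ref{lm:analytic} completes the proof.
\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:main}:}
If some radius is zero, both products vanish, and $D_\delta(\cC)=0$ by Lemma~\ref{lm:max}. Assume that all radii are positive.

\emph{Upper bound.} We select disjoint bottlenecks and apply a Harnack-type contraction across each one, in the spirit of \cite{pw}. Go through the agents in order of nondecreasing radius. Select $v$ if $\cB(v,r(v)+1)$ is disjoint from the corresponding balls of all agents selected so far. Let $v_1,\dots,v_m$ be the selected agents. Put $r_i=r(v_i)$, $\cB_i=\cB(v_i,r_i)$ and $\cB_i^+=\cB(v_i,r_i+1)$.

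Each agent $v$ can be assigned to some $v_i$ with $r_i\le r(v)$ and $d(v,v_i)\le2r(v)+2\le4r(v)$. Since $\delta\le1/\Delta\le1/2$, the agents assigned to $v_i$ satisfy
\[
\sum_v\delta^{6r(v)}\le\sum_{k\ge r_i}\Delta^{4k}\delta^{6k}\le\sum_{k\ge r_i}\delta^{2k}\le\delta^{r_i}.
\]
Using $1-\sum_jt_j\le\prod_j(1-t_j)$ for $t_j\in[0,1]$, we get
\begin{equation}\label{eq:charge}
\prod_{i=1}^m(1-\delta^{r_i})\le\Pi(\delta^6).
\end{equation}

Fix a path $\Gamma$ from $\cC$ to $\cS$. It meets every $\cB_i$, and we renumber the balls in the order of its first visits. For $i<m$, every path from $\cB_i^+$ to $\cS$ meets $\cB_{i+1}$. Otherwise we could follow $\Gamma$ to $\cB_i$, move inside $\cB_i^+$, and continue to $\cS$, all without meeting $\cB_{i+1}$. In particular, $\cB_i^+$ contains no stubborn agent for $i<m$.

Fix admissible parameters and $\mathbf{x}(0)\in[0,1]^n$. Let $J_i$ be the smallest interval containing the final opinions on $\cB_i$, and put $J_{m+1}=[0,1]$. Fix $i\le m$ and write $J_{i+1}=[y_-,y_+]$. By Lemma~\ref{lm:max}, for $u\in\cB_i$ equation \eqref{eq:ss} expresses $x_u^*$ as a convex combination of numbers in $J_{i+1}$. Hence $y_+-x_u^*\ge\delta(y_+-x_j^*)$ for each neighbour $j$ of $u$, and similarly for $y_-$. Iterating along shortest paths to $v_i$ gives, for all $u,w\in\cB_i$,
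\begin{align*}
y_+-x_u^*&\ge\delta^{r_i}(y_+-x_{v_i}^*),\\
x_w^*-y_-&\ge\delta^{r_i}(x_{v_i}^*-y_-).
\end{align*}
Adding these inequalities yields $|J_i|\le(1-\delta^{r_i})|J_{i+1}|$. The final opinions of $\cC$ lie in $J_1$ by Lemma~\ref{lm:max}. Together with \eqref{eq:charge}, this proves the upper bound.

\emph{Lower bound.} Put $\tau=\delta^{1/11}\le1/(144\Delta)$. Take $P,Q$ from Lemma~\ref{lm:paths}, ending at $p,q\in\cC$. We choose conductances that are large on the paths, small midway between them, and slowly varying. Define $a(v)=d(v,P)$, $b(v)=d(v,Q)$ and
\[
g=a+b,\qquad h=\max\{a,b\}-3\min\{a,b\}.
\]
Then $g\ge1$ everywhere, $h=g$ on $P\cup Q$, and $h$ changes by at most $4$ along an edge.

Let $\cA=\{v:a(v)\le b(v)\}$, so that $P\subseteq\cA$ and $Q\subseteq\cA^c$. Along a shortest path to $P$, the difference $a-b$ does not increase. Along a shortest path to $Q$, it does not decrease. Hence both $\cA$ and $\cA^c$ are connected. If $uv$ is a cut edge with $u\in\cA$, then $0\le b(u)-a(u)\le1$. As $h(u)=-g(u)+2(b(u)-a(u))$, it follows that
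\begin{equation}\label{eq:cut}
h(u)-2\le-g(u)\le h(u).
\end{equation}

Set $\kappa_s=\tau^{-h(s)}$ for $s\in\cS$, and
\[
c_{uv}=\begin{cases}
\tau^{g(u)}, & uv\text{ cut},\ u\in\cA,\\
\tau^{-\max\{h(u),h(v)\}}, & uv\text{ not cut}.
\end{cases}
\]
Suppose that the cut conductances are multiplied by any $\lambda\in[1,4]$. At an agent $v$, at most $\Delta$ of the numbers $c_{vu}$ and $\kappa_v$ are nonzero. By \eqref{eq:cut}, each of them lies between $\tau^{6-h(v)}$ and $4\tau^{-4-h(v)}$. Each is therefore at least a fraction $\tau^{10}/(4\Delta)\ge\delta$ of their sum. So the parameters \eqref{eq:rec} are $\delta$-admissible for every such $\lambda$.

Let $T=\sum_v\tau^{g(v)}$. We bound $R$ and $M$ for the conductances before rescaling. Match each agent $v$ of $P\cup Q$ with the edge by which its path enters it, or with $\kappa_v$ if $v$ is the first agent of the path. The matched conductance is at least $\tau^{-g(v)}$, so $R\le T$. Also $M\le\Delta T$. Lemma~\ref{lm:line} now gives
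\[
D_\delta(\cC)\ge\exp\big(-12\sqrt{\Delta}\,T\big).
\]
Finally, $12\sqrt\Delta\le\tau^{-1/2}$ and $g(v)\ge\max\{1,r(v)/522\}$. Hence
\[
12\sqrt\Delta\,\tau^{g(v)}\le\tau^{g(v)/2}\le\delta^{r(v)/11484}\le\delta^{c_0r(v)}.
\]
Since $e^{-t}\ge1-t$, the lower bound follows.
\hfill$\blacksquare$

\medskip
\textbf{Proof of Corollary~\ref{cor:inf}:}
For $1\le k<N$, let $\cG_N$ be the network induced on $\cB(o,N)$. Its stubborn agents are those at distance $N$ from $o$, and the group is $\cC_k=\cB(o,k)$. The resulting radii $r_{k,N}$ have two properties.

First,
\begin{equation}\label{eq:inf}
r_{k,N}(v)\ge\max\{r_\infty(v),\,k-d(o,v)\}.
\end{equation}
Indeed, every infinite path from $o$ begins with a path in $\cG_N$ to a stubborn agent. Also, a shortest path from $\cC_k$ to the stubborn agents stays at distance at least $k$ from $o$.

Second, if $d(o,v)>k+r_\infty(v)$, then $r_{k,N}(v)\le r_\infty(v)$ for all large $N$. In this case $\cB(v,r_\infty(v))$ misses $\cC_k$, and the component of its complement that contains $\cC_k$ is finite by K\H{o}nig's lemma.

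Assume (ii), and let $\mathbf{x}=W\mathbf{x}$ be scaled to take values in $[0,1]$. Choose $\delta\le1/\Delta$ so that all positive weights are at least $2\delta$. At each stubborn agent of $\cG_N$, halve the coefficients of its neighbours in $\cG_N$. Move the remaining weight to an initial opinion equal to the corresponding average of values of $\mathbf{x}$. Then $\mathbf{x}$ solves \eqref{eq:ss} on $\cG_N$ with $\delta$-admissible parameters.

Put $\theta=\delta^6$. The agents not covered by the second property contribute at most $\sum_v\theta^{d(o,v)-k}<\infty$ to the series in (ii). Hence $\sum_v\theta^{r_{k,N}(v)}\to\infty$ as $N\to\infty$. By the upper bound of Theorem~\ref{thm:main}, $\mathbf{x}$ is constant on every $\cC_k$. This proves (i).

Now suppose that the series converges for some $\theta$. Choose $\delta\le(144\Delta)^{-11}$ with $\delta^{c_0}\le\theta$. By \eqref{eq:inf} and dominated convergence, there is $k$ such that $\sum_v\theta^{r_{k,N}(v)}\le1/2$ for all $N>k$. The lower bound gives $D_\delta(\cC_k)\ge1/2$ in every $\cG_N$. For each $N$, choose admissible parameters and final opinions in $[0,1]$ with a gap of at least $1/3$ on $\cC_k$. Along a subsequence, all weights and opinions converge pointwise. The limit is a bounded nonconstant solution of $\mathbf{x}=W\mathbf{x}$ with weights at least $\delta$, so (i) fails.
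\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:hard}:}
We reduce from Set Splitting. Given sets of at most three elements, it is NP-complete to decide whether the elements can be $2$-coloured with no set monochromatic \cite[Problem SP4]{gj}. By repeating elements and sets, we may assume that there are $2^k$ triples, with $k\ge1$. Choose integers $N\ge2\delta^{-k}\log(1/\varepsilon)$ and $\ell\ge2$ with $6N2^{-\ell}\le\varepsilon$. Both can be taken polynomial in the input size.

A \emph{selector} has two existing agents $z_0,z_{2\ell}$ as inputs. It adds agents $z_1,\dots,z_{2\ell-1}$, where $z_i$ listens to $z_{i-1}$ and $z_{i+1}$. Its output is $z_\ell$. By Lemma~\ref{lm:max}, the final opinion of the output lies between those of the inputs. If each new agent puts weight $2/3$ towards a chosen input, successive differences double away from that input. The output is then within $2^{-\ell}$ of it.

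A \emph{layer} with inputs $p',q'$ is built in three steps.
\begin{enumerate}
\item For each element $j$, add a selector with inputs $p',q'$ and output $e_j$.
\item For each triple $t$, add two separate cascades. Each consists of two selectors and chooses among the agents $e_j$, $j\in t$. Call their outputs $u_t$ and $v_t$.
\item Add a complete binary tree of depth $k$ with leaves $u_t$, in which each inner agent listens to its two children. Add another with leaves $v_t$. The roots $p,q$ are the outputs of the layer.
\end{enumerate}
Start with two stubborn agents that listen only to themselves, so that they keep their initial opinions. Connect $N$ layers in series to them, and let $\cC$ be the last pair of outputs. Every agent has a path from a stubborn agent and at most two in-neighbours.

Suppose that a valid colouring exists. In every layer, let $e_j$ select $p'$ or $q'$ according to the colour of $j$. Let $u_t$ select an element of $t$ of the first colour, and $v_t$ one of the second. Use coefficients $1/2$ in the trees and at the stubborn agents. These parameters are $1/3$-admissible. In each layer, $x_p^*$ is within $3\cdot2^{-\ell}$ of $x_{p'}^*$, and likewise for $q$. Initial opinions $1$ and $0$ at the stubborn agents give $D_{1/3}(\cC)\ge1-6N2^{-\ell}\ge1-\varepsilon$.

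Suppose that no valid colouring exists. Fix $\delta$-admissible parameters and initial opinions in $[0,1]$. All final opinions in a layer lie in the interval $J$ spanned by those of its inputs. Colour $j$ according to whether $x_{e_j}^*$ is at least the midpoint of $J$. Some triple $t$ is monochromatic, so $x_{u_t}^*$ and $x_{v_t}^*$ lie in the same half of $J$. Each leaf has coefficient at least $\delta^k$ in the opinion of its root. Hence $x_p^*$ and $x_q^*$ are both at distance at least $\delta^k|J|/2$ from the opposite end of $J$, and
\[
|x_p^*-x_q^*|\le(1-\delta^k/2)\,|J| .
\]
After $N$ layers, $D_\delta(\cC)\le(1-\delta^k/2)^N\le\varepsilon$.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{degroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, 1974.
\bibitem{fj} N. E. Friedkin and E. C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol. 15, 1990.
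\bibitem{parsegov} S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{yao} L. Yao, D. Xie, and J. Zhang, ``Cluster consensus of opinion dynamics with stubborn individuals,'' \emph{Syst. Control Lett.}, vol. 165, 2022.
\bibitem{st} A. Shrinate and T. Tripathy, ``Opinion clustering under the Friedkin-Johnsen model: Agreement in disagreement,'' arXiv:2509.11045, 2025.
\bibitem{llw} N. Linial, L. Lov\'asz, and A. Wigderson, ``Rubber bands, convex embeddings and graph connectivity,'' \emph{Combinatorica}, vol. 8, 1988.
\bibitem{cr} J. Cheriyan and J. H. Reif, ``Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{fatmi} S. Z. Fatmi, S. Kiefer, J. C. A. Main, and D. Parker, ``Perturbation equivalence in labelled Markov chains,'' arXiv:2609.13401, 2026.
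\bibitem{acemoglu} D. Acemo\u{g}lu, G. Como, F. Fagnani, and A. Ozdaglar, ``Opinion fluctuations and disagreement in social networks,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{pw} M. A. Picardello and W. Woess, ``Harmonic functions and ends of graphs,'' \emph{Proc. Edinburgh Math. Soc.}, vol. 31, 1988.
\bibitem{bhot} V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005.
\bibitem{ahjkw} S. Albrechtsen, T. Huynh, R. W. Jacobs, P. Knappe, and P. Wollan, ``A Menger-type theorem for two induced paths,'' \emph{SIAM J. Discrete Math.}, vol. 38, 2024; arXiv:2305.04721.
\bibitem{gp} A. Georgakopoulos and P. Papasoglu, ``Graph minors and metric spaces,'' \emph{Combinatorica}, vol. 45, 2025.
\bibitem{block1} S. Albrechtsen and A. Georgakopoulos, ``A coarse block-cutvertex tree-decomposition,'' arXiv:2607.07030, 2026.
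\bibitem{block2} J. Balig\'acs, V. Bla\v{z}ej, J. Czy\.zewska, M. Pilipczuk, and E. Protopapas, ``A coarse block-cut tree theorem,'' arXiv:2607.07111, 2026.
\bibitem{lyons} T. Lyons, ``Instability of the Liouville property for quasi-isometric Riemannian manifolds and reversible Markov chains,'' \emph{J. Differential Geom.}, vol. 26, 1987.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}
\end{document}
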